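# The Sample Cost of Finite Shared Randomness in Replicable Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Classes of Littlestone dimension $d$ can be learned replicably from $\operatorname{poly}(d)$ examples when the two runs share an unlimited random string (Ghazi, Kumar, and Manurangsi, NeurIPS 2021; Bun et al., STOC 2023). Hopkins and Moran (2025) gave a learner with a short shared seed and $\exp(\operatorname{poly}(d))$ examples, and asked whether a short seed and a polynomial sample size can be achieved together. We show that they cannot. At constant accuracy, confidence, and replicability, the optimal sample size $n_{\mathrm{fin}}$ of learners with finitely many shared bits satisfies

$$
c\,4^d\;\le\;\sup_{\operatorname{Ldim}(\mathcal H)\le d} n_{\mathrm{fin}}(\mathcal H)\;\le\;C^d .
$$

A single countable class of VC dimension at most two witnesses the lower bound for every seed length. The bound holds in the realizable case, for improper learners with unlimited private randomness, and even for countably supported seeds. It is tight for this class up to a factor polynomial in $d$. The upper bound holds in the agnostic case, with a seed of length polynomial in $d$.

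For the lower bound, we index distributions by the vertices of a shift graph. Along some long path, one seed value must change its preferred hypothesis at every step, although consecutive distributions are at Hellinger distance $O(2^{-d})$. For the upper bound, we attach to each candidate hypothesis a certificate that confines all competing candidates to a bounded set. The local lemma then replaces correlated sampling by finitely many orderings of the certificates.

## 1. Introduction

Do two learners need more data to agree if they share only finitely many random bits? A learning algorithm is *replicable* [ILPS22] if two runs on independent samples from one distribution, using the same random seed, usually return the same hypothesis. For binary classification, replicable learnability is characterized by finiteness of the Littlestone dimension $d$ [ALMM19, BLM20, BGH+23], and $\operatorname{poly}(d)$ examples suffice [GGKM21, GKM21, BGH+23]. The sample-efficient algorithms use correlated sampling, which in effect assigns independent randomness to every possible output. On an infinite class, their seed is infinite.

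The seed must be published for someone else to repeat the experiment, so its length is a resource. Dixon, Pavan, Vander Woude, and Vinodchandran [DPVV23] named it *certificate complexity*. Hopkins and Moran [HM25] proved that every Littlestone class has an agnostic learner with excess error $\alpha$, failure probability $\beta$, replication probability above $1/2$, and a seed of $\operatorname{poly}(d)+O(\operatorname{VC}(\mathcal H)\log(1/\alpha))$ bits. Their learner uses $\exp(\operatorname{poly}(d))\operatorname{poly}(1/\alpha,\log(1/\beta))$ examples. They asked whether $\operatorname{poly}(d,1/\alpha,\log(1/\beta))$ examples can suffice while the certificate complexity stays small.

We consider the most permissive form of this question. Let $n_{\mathrm{fin}}(\mathcal H;\alpha,\beta,\rho)$ be the least sample size of an agnostic learner for $\mathcal H$ that has excess error $\alpha$ with probability $1-\beta$, replicates with probability $1-\rho$, and shares finitely many random bits. The number of bits may depend arbitrarily on the class and on all the parameters.

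### 1.1 Our Contributions

We show that the worst-case value of $n_{\mathrm{fin}}$ is $2^{\Theta(d)}$.

**Theorem 1 (Sample cost of a finite seed).** *There are universal constants $c,C>0$ such that, for every integer $d\ge2$, every $0<\alpha\le1/4$, and all $0<\beta\le\rho\le1/4$,*

$$
\frac{c\,4^d}{\alpha^2\rho^2}\;\le\;\sup_{\operatorname{Ldim}(\mathcal H)\le d}n_{\mathrm{fin}}(\mathcal H;\alpha,\beta,\rho)\;\le\;\frac{C^d\log^2(1/\alpha)\log(1/\beta)}{\alpha^4\rho^2}.
$$

*The upper bound is attained with $O(d\log(d/\alpha)+\log(1/\rho))$ shared bits. The lower bound is witnessed by a countable class $\mathcal W_d$ of VC dimension at most two that depends only on $d$. For this class, the factor $C^d$ in the upper bound can be replaced by $4^d d^{O(1)}$.*

**The question of Hopkins and Moran.** The answer is negative, and no increase in the seed length repairs it. The precise lower bound, Theorem 2, covers realizable distributions and every positive agreement probability. In particular, take any finite-seed learner for $\mathcal W_d$ that uses $\operatorname{poly}(d)$ examples. On some realizable distribution, its two runs return the same accurate hypothesis with probability only $2^{-d}\operatorname{poly}(d)$.

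**Finite and infinite seeds.** With an infinite seed, $\mathcal W_d$ is replicably learnable from $\operatorname{poly}(d)$ examples. Thus the optimal sample size with $b$ shared bits does not converge, as $b\to\infty$, to the optimal sample size with unlimited shared randomness. The gap is exponential. For each fixed $b$, the lower bound also holds on a finite class, whose size is of tower type.

**Proof ideas.** The lower bound combines the unbounded chromatic number of shift graphs with a family of distributions that moves very slowly under shifts. The upper bound reduces learning to choosing one member of a small, approximately known set of candidates, and makes this choice with a finite seed.

We do not determine the worst-case base of the exponential, which our proofs place between $4$ and $2^{20}$. Nor do we determine the exponent of $1/\alpha$. We make no attempt to optimize the seed length or the running time.

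### 1.2 Historical Context and Related Work

The table compares the bounds at constant accuracy, confidence, and replicability.

| Work | Setting | Shared bits | Examples |
|---|---|---|---|
| [GKM21, BGH+23] | Realizable | Not bounded in terms of $d$ | $\operatorname{poly}(d)$ suffice |
| [HM25] | Agnostic | $\operatorname{poly}(d)$ | $\exp(\operatorname{poly}(d))$ suffice |
| **This work** | Agnostic | $O(d\log d)$ | $2^{O(d)}$ suffice |
| **This work** | Realizable, $\operatorname{VC}\le2$ | Any finite number | $\Omega(4^d)$ are necessary |

**Seeds and lists.** When the sample size is unrestricted, seed length is governed by global stability, or equivalently by list replicability [BLM20, CMY23, HM25]. Chase, Chornomaz, Moran, and Yehudayoff [CCMY24] proved that lists of size $2^{\Omega(d)}$ can be necessary. Realizable lists of size $2^{O(d\log d)}$ are known; see the discussion in [Zha26b, Section 25.3]. Agnostic learnability with accuracy-dependent lists was characterized in [HM25, BGHH25]. A lower bound on list size constrains the seed length at every sample size. Our lower bound constrains the sample size at every seed length.

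**Finite classes.** Larsen, Mathiasen, Pabbaraju, and Svendsen [LMPS26] and Zhang [Zha26a] study replicable sample complexity in terms of $\log|\mathcal H|$. The latter also gives existence bounds for short seeds. Our question concerns bounds that do not depend on the size of the class.

**Ramsey arguments.** Alon, Livni, Malliaris, and Moran [ALMM19] used Ramsey theory to prove lower bounds for private learning. Bounds of that kind do not restrict the learner's randomness, so they cannot exceed the known polynomial upper bounds. Our coloring includes the seed value itself. The combinatorial lemma that we use is classical. It belongs to the theory of shift graphs and monotone paths [EH68, MoS14], and the same argument underlies Linial's lower bound for distributed coloring [Lin92].

**Tools for the upper bound.** Our coherent families are the good sets of Malliaris and Shelah [MaS14]. Repeatedly adjoining their majorities is studied in [MMM25], and plays a role similar to irreducibility in [GGKM21]. Choosing the first hypothesis below a random error threshold, in a shared random order, is the finite-class method of [BGH+23], which uses min-wise hashing [Bro97]. Sampling a small set of seeds is due to Newman [New91]. Replacing a union bound by the local lemma is familiar from padded decompositions [GKL03]. The new ingredient is the certificate construction in Section 7, which makes the dependencies bounded.

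## 2. Technical Overview

### 2.1 A Fixed Seed Must Keep Moving

An increasing sequence of integers determines a row of instances $x_1,x_2,\ldots$ in the domain of $\mathcal W_d$. For each interval of $N=2^{d-1}$ consecutive instances, some hypothesis selects exactly that interval from the row. We place a smooth bump of positive examples on the row, followed by a bump of negative examples. Moving both bumps one position changes the distribution by $O(1/N)$ in Hellinger distance.

Each distribution depends on a finite window of the integer sequence. Assign to each window a seed value that works well for it, together with a likely output under that seed. Since there are finitely many seed values, some long sequence of consecutive windows uses a single seed, and its assigned outputs are either all equal or all distinct.

The outputs cannot all be equal, because the positive bump eventually occupies the former position of the negative bump. Hence the likely output changes at every step. To detect a single step, the learner needs $\Omega(N^2)$ examples.

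### 2.2 From Hypotheses to Certificates

For the upper bound, we first arrange that the nearly optimal candidates form a set $G$ of bounded size. Choosing the first member of $G$ in a shared random order is stable. However, a hypothesis may compete with infinitely many others as $G$ varies, so we cannot directly reduce to finitely many orders.

We therefore order certificates. A certificate for $G$ contains a candidate and a chain of members of $G$ that no further member of $G$ can extend. Only boundedly many hypotheses fail to extend a given chain. Thus each certificate belongs to boundedly many candidate sets, and the local lemma applies.

Chains have length $2^{O(d)}/\alpha$. We give a chain of length $j$ multiplicity $2^j$, so that a small increase in the number of certificates implies a small change in the set of certificates. A random error threshold then makes the selection stable.

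## 3. Definitions and Main Results

Domains $\mathcal X$ are countable, and hypothesis classes $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ are nonempty. Logarithms are natural unless a base is shown. For a distribution $D$ on $\mathcal X\times\{0,1\}$, write

$$
\operatorname{err}_D(f)=\Pr_{(x,y)\sim D}[f(x)\ne y],\qquad e_D(f)=\operatorname{err}_D(f)-\inf_{h\in\mathcal H}\operatorname{err}_D(h).
$$

The distribution is *realizable* if the infimum is zero.

### 3.1 Littlestone Dimension and Standard Facts

A class shatters a complete binary tree of instances if every branch, read as a sequence of labeled examples, is consistent with a member of the class. The *Littlestone dimension* is the largest depth of a shattered tree. It is at least the VC dimension, and it equals the optimal deterministic mistake bound [Lit88].

If an instance splits a class of finite Littlestone dimension into two nonempty parts, one part has smaller dimension. Such a class on a countable domain is also countable. Indeed, every member is the predictor of an optimal online learner after finitely many counterexamples.

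We use three further results.

- **Exact experts [BPS09].** If $\operatorname{Ldim}(\mathcal F)\le d$ and $m\ge d\ge1$, there are at most $(em/d)^d$ deterministic rules, each mapping instance prefixes to labels, with the following property. On every sequence of $m$ instances, every $f\in\mathcal F$ is predicted exactly by one of the rules.
- **VC bounds.** A class of VC dimension at most $d\ge1$ has at most $(m+1)^d$ traces on $m$ points [Sau72]. With probability $1-\delta$, a sample of size $O((d+\log(1/\delta))/\xi^2)$ estimates the errors of all its members to within $\xi$ [Tal94].
- **Local lemma [EL75].** Consider finitely many events of probability at most $p$, each determined by a subset of a family of independent variables. Suppose each event shares variables with at most $\Delta$ events, including itself. If $ep\Delta\le1$, then with positive probability none occurs.

### 3.2 Learners and Seeds

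A learner $A(S;r)$ receives a sample $S\sim D^n$ and an independent shared seed $r$. It may also use private coins, and it returns an arbitrary function in $\{0,1\}^{\mathcal X}$. It is a *$b$-bit learner* if $r$ is uniform on $\{0,1\}^b$. More generally, its seed is *discrete* if the law of $r$ has countable support. Random access to an infinite shared tape is not a discrete seed.

The learner is an *$(\alpha,\beta)$-learner* if $e_D(A(S;r))\le\alpha$ with probability at least $1-\beta$ for every $D$. It is *$\rho$-replicable* if $A(S;r)=A(S';r)$ with probability at least $1-\rho$ for every $D$. Here the two runs have independent samples and private coins. The *$\alpha$-agreement* of $A$ on $D$ is

$$
\Pr\bigl[A(S;r)=A(S';r)\ \text{ and }\ e_D(A(S;r))\le\alpha\bigr].
$$

A $\rho$-replicable $(\alpha,\beta)$-learner has $\alpha$-agreement at least $1-\rho-\beta$.

### 3.3 Lower and Upper Bounds

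**Theorem 2 (Lower bound).** *There is a universal $c>0$ such that, for every $d\ge2$, some countable class $\mathcal W_d$ with $\operatorname{Ldim}(\mathcal W_d)\le d$ and $\operatorname{VC}(\mathcal W_d)\le2$ has the following property. Let $0<\alpha<1/2$ and $0<q<1$, and let $A$ use $n$ examples and a discrete seed.*

1. *If $A$ has $\alpha$-agreement at least $q$ on every realizable distribution, then $n\ge c\,\dfrac{4^d}{\alpha}\left(\dfrac q{1-q}\right)^2$.*
2. *If $A$ has $\alpha$-agreement at least $q$ on every distribution, then $n\ge c\,\dfrac{4^d}{\alpha^2}\left(\dfrac q{1-q}\right)^2$.*

*For each fixed $d,\alpha,q,b$, both bounds also hold for $b$-bit learners on a finite class with the same dimension bounds.*

**Theorem 3 (Upper bound).** *Let $\operatorname{Ldim}(\mathcal H)\le d$ with $d\ge1$, and let $0<\alpha,\beta,\rho<1/2$. Put $t=2^{10d}$ and*

$$
n_0=\frac{d^6\log^2(2d/\alpha)}{\alpha^2\rho^2}\left(d+\log\frac1{\beta\rho}\right).
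$$

*There is a $\rho$-replicable $(\alpha,\beta)$-learner with $O(d\log(2d/\alpha)+\log(1/\rho))$ shared bits, no private coins, and $O\bigl((td/\alpha)^2n_0\bigr)$ examples. For $\mathcal H=\mathcal W_d$, one may take $t=2^{d-1}$. With an unrestricted seed, $O(n_0)$ examples suffice.*

We include the last assertion to make the separation between finite and infinite seeds self-contained. Theorem 1 follows by taking $q=1-\rho-\beta$, since then $q/(1-q)\ge1/(4\rho)$ in its parameter range.

**Corollary 4 (The Hopkins–Moran question).** *Every finite-seed $(1/4,1/4)$-learner for $\mathcal W_d$ with replication probability at least $1/2$ uses $\Omega(4^d)$ examples. This remains true if its guarantees are required only on realizable distributions.*

*Proof.* Apply Theorem 2(1) with $\alpha=q=1/4$. ∎

## 4. Sliding Windows and Slowly Moving Distributions

### 4.1 The Window Class

Fix $d\ge2$ and put $N=2^{d-1}$. Let $Q$ be a sufficiently large integer or $\infty$, with $[\infty]=\mathbb N$. The domain consists of a symbol $\bot$ and all increasing sequences of length $2N-1$ from $[Q]$. For each increasing sequence $\sigma$ of length $N$ from $[Q]$, define

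$$
h_\sigma(x)=\mathbf 1\{\sigma\text{ is a contiguous block of }x\},\qquad h_\sigma(\bot)=0.
$$

Let $\mathcal W_{d,Q}$ be the class of these functions, and put $\mathcal W_d=\mathcal W_{d,\infty}$.

**Lemma 5 (Dimensions).** *Every instance is positive for at most $N$ members of $\mathcal W_{d,Q}$. Moreover, $\operatorname{Ldim}(\mathcal W_{d,Q})\le d$ and $\operatorname{VC}(\mathcal W_{d,Q})\le2$.*

*Proof.* A sequence of length $2N-1$ has $N$ blocks of length $N$. An online learner can predict zero until its first mistake, and then run the halving algorithm on at most $N$ candidates. It makes at most $1+\log_2N=d$ mistakes.

Suppose three instances are shattered. They have a common block $\sigma_0$ of length $N$. Each of the three pairs also has a common block $\sigma$ of length $N$ that is absent from the third instance. Any two length-$N$ blocks of one instance overlap. Hence $\sigma$ has one of two forms: a nonempty suffix of $\sigma_0$ followed by a word $v$, or a word $v$ followed by a nonempty prefix of $\sigma_0$.

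Two of the pairs have blocks of the same form, say the first, with words $v$ and $v'$. The entries of an instance are distinct. Therefore an instance containing $\sigma_0$ contains the block with word $v$ exactly when $v$ immediately follows $\sigma_0$ in it. The two pairs share an instance, so one of $v,v'$ is a prefix of the other. It follows that one pair is contained in the other, a contradiction. ∎

### 4.2 The Hard Distributions

Fix a positive multiple $W$ of $N$ and numbers $\lambda,\gamma\in(0,1]$. Define

$$
w(z)=\frac2W\sin^2\!\left(\frac{\pi z}W\right)\mathbf 1\{0\le z\le W\}.
$$

Since $W\ge2$, the values $\cos(2\pi(j-u)/W)$ sum to zero over any $W$ consecutive integers $j$, for every real $u$. Over any such range, therefore,

$$
\sum_j\sin^2\frac{\pi(j-u)}W=\sum_j\cos^2\frac{\pi(j-u)}W=\frac W2. \tag{1}
$$

In particular, $\sum_{j\in\mathbb Z}w(j-u)=1$.

For an increasing sequence $a=(a_1,a_2,\ldots)$ from $[Q]$, put $x_j=(a_j,\ldots,a_{j+2N-2})$. For $u\ge0$, and provided $a$ is long enough, define a distribution by

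$$
D_{a,u}(\bot,0)=1-\lambda,\qquad D_{a,u}(x_j,1)=\frac\lambda2\,w(j-u),\qquad D_{a,u}(x_j,0)=\frac\lambda2\,w(j-u-W).
$$

Write $u=i+\varphi$, where $i$ is an integer and $0\le\varphi<1$. The positive examples have indices in $\{i+1,\ldots,i+W\}$, and the negative examples have indices in $\{i+W+1,\ldots,i+2W\}$. With $L=2W+2N-2$, it follows that

$$
D_{a,i+\varphi}=D_{U_i,\varphi},\qquad U_i=(a_{i+1},\ldots,a_{i+L}). \tag{2}
$$

Call a function *useful* for one of these distributions if its error is at most $\lambda(1-\gamma)/2$.

**Lemma 6 (Properties of the distributions).** *Whenever the distributions involved are defined, the following hold.*

1. *Some member of $\mathcal W_{d,Q}$ has error at most $\frac\lambda2(1-N/W)$ under $D_{a,u}$.*
2. *No function is useful for all of $D_{a,u+iW}$, $0\le i\le\lfloor1/\gamma\rfloor$.*
3. *With $\kappa=\pi\sqrt{\lambda n}/W$, we have $\operatorname{TV}(D_{a,u}^n,D_{a,v}^n)\le\kappa|u-v|$.*

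*Proof.* For (1), divide the $W$ positive indices into $W/N$ intervals of length $N$. One interval $\{j_0,\ldots,j_0+N-1\}$ has $w$-mass at least $N/W$. The sequence $(a_{j_0+N-1},\ldots,a_{j_0+2N-2})$ is a block of $x_j$ exactly when $j$ is in this interval. Its hypothesis satisfies the bound.

For (2), fix $f$ and put $F(u)=\sum_jw(j-u)f(x_j)\in[0,1]$. Then

$$
\operatorname{err}_{D_{a,u}}(f)\ge\frac\lambda2\bigl(1-F(u)+F(u+W)\bigr).
$$

Usefulness at $u$ thus gives $F(u)-F(u+W)\ge\gamma$. Adding $\lfloor1/\gamma\rfloor+1$ successive inequalities would make $F$ decrease by more than one.

For (3), regard $\sqrt{D_{a,u}}$ as a vector in $\ell_2$. It is continuous in $u$ and differentiable away from the integers. By (1), its squared speed is

$$
2\cdot\frac\lambda2\cdot\frac2W\cdot\frac{\pi^2}{W^2}\cdot\frac W2=\frac{\lambda\pi^2}{W^2}.
$$

For distributions $D,D'$ with $s=\langle\sqrt D,\sqrt{D'}\rangle$, the Cauchy–Schwarz inequality gives

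$$
\operatorname{TV}(D^n,D'^n)^2\le2(1-s^n)\le2n(1-s)=n\bigl\|\sqrt D-\sqrt{D'}\bigr\|_2^2.
$$

Combining the two displays proves the claim. ∎

## 5. Shift Graphs and the Lower Bound

### 5.1 Monochromatic Paths

The *shift graph* $\operatorname{Sh}_L(Q)$ has the increasing $L$-tuples from $[Q]$ as vertices. It has an arc $(a_1,\ldots,a_L)\to(a_2,\ldots,a_{L+1})$ whenever $a_1<\cdots<a_{L+1}$. A directed path consists of consecutive windows of one increasing sequence. Put $\operatorname{tow}_0(z)=z$ and $\operatorname{tow}_{i+1}(z)=2^{\operatorname{tow}_i(z)}$. We recall the proof of the following classical lemma.

**Lemma 7 (Monochromatic paths).** *If $Q>\operatorname{tow}_{L-1}(J^m)$, every $m$-coloring of the arcs of $\operatorname{Sh}_L(Q)$ has a monochromatic directed path with $J$ arcs.*

*Proof.* Suppose otherwise. Label each vertex by recording, for every color, the largest number of arcs in a path of that color ending there. There are at most $J^m$ labels, and the endpoints of each arc receive different labels.

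For $j\ge2$, a proper vertex coloring of $\operatorname{Sh}_j(Q)$ with $z$ colors yields one of $\operatorname{Sh}_{j-1}(Q)$ with $2^z$ colors. To obtain it, assign to each $(j-1)$-tuple $V$ the set of colors of the $j$-tuples beginning with $V$. If an arc $V\to V'$ comes from the $j$-tuple $U$, the color of $U$ belongs to the set of $V$. It does not belong to the set of $V'$, because every $j$-tuple beginning with $V'$ is adjacent to $U$.

Iterating gives a proper coloring of $\operatorname{Sh}_1(Q)$ with $\operatorname{tow}_{L-1}(J^m)<Q$ colors. But every two vertices of $\operatorname{Sh}_1(Q)$ are adjacent. ∎

### 5.2 The Speed of the Output Distribution

**Proposition 8 (Speed bound).** *Let $0<q<1$, and put*

$$
K=\left\lceil\frac1{1-q}\right\rceil,\qquad J=\left\lceil\frac2q\right\rceil+\left\lfloor\frac1\gamma\right\rfloor W.
$$

*Consider a learner with $n$ examples whose seed takes $R<\infty$ values, and suppose $Q>\operatorname{tow}_{L-1}(J^{3RK})$. Suppose that, on every $D_{U,\varphi}$, its two runs return the same useful function with probability at least $q$. Then*

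$$
n\ge\frac{W^2}{1024\pi^2\lambda}\left(\frac q{1-q}\right)^2. \tag{3}
$$

*Proof.* With $\kappa$ as in Lemma 6, we must show that $\kappa\ge q/(32(1-q))$.

**Choosing a seed for each window.** Let $p(U,\varphi,r)$ be the largest probability with which the learner returns any one useful function, under $D_{U,\varphi}$ and with seed $r$. Conditional on $r$, the two runs are independent. They therefore return the same useful function with probability at most $p(U,\varphi,r)$. Hence $\mathbb E_r\,p(U,\varphi,r)\ge q$.

Averaging over $K$ phases, we obtain for each $U$ a seed $r(U)$ such that

$$
\frac1K\sum_{j=0}^{K-1}p\bigl(U,j/K,r(U)\bigr)\ge q. \tag{4}
$$

Choose one of these phases $\varphi(U)$, and a function $f(U)$ useful for $D_{U,\varphi(U)}$, that has output probability at least $q$ under this distribution and seed.

Fix a linear order on all functions. Color an arc $U\to U'$ by $r(U)$, by $\varphi(U)$, and by whether $f(U)$ is smaller than, equal to, or larger than $f(U')$. This uses at most $3RK$ colors. Lemma 7 gives a monochromatic path $U_0\to\cdots\to U_J$, formed by the windows of a sequence $a$.

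The windows $U_0,\ldots,U_{J-1}$ have a common seed $r$ and a common phase $\varphi$. Their functions $f_i=f(U_i)$ are either all equal or strictly monotone. By (2), $f_i$ is useful for $D_{a,i+\varphi}$. Since $J-1\ge\lfloor1/\gamma\rfloor W$, Lemma 6(2) excludes equality. Thus $f_0,\ldots,f_{J-1}$ are distinct.

Let $P_u$ be the law of the output under $D_{a,u}$ with seed $r$. Lemma 6(3) and data processing give

$$
\operatorname{TV}(P_u,P_v)\le\kappa|u-v|. \tag{5}
$$

**Small agreement probabilities.** Put $E_i=\{f_i,\ldots,f_{J-1}\}$. For $i<J-1$, distinctness and (5) imply

$$
q\le P_{i+\varphi}(f_i)\le P_{i+\varphi}(E_i)-P_{i+1+\varphi}(E_{i+1})+\kappa.
$$

Also, $q\le P_{J-1+\varphi}(E_{J-1})$. Summing gives $Jq\le1+J\kappa$, and so $\kappa\ge q/2$. This proves the claim when $q\le3/4$.

**Large agreement probabilities.** Let $q>3/4$, and suppose that $\kappa<1/(32(1-q))$. Then $0<\kappa\le K/4$. Follow the grid $u=\varphi+j/K$, $0\le j\le K$. The value $P_u(f_0)$ starts above $3/4$. It ends below $1/4$, because $f_1\ne f_0$. By (5), each step changes it by at most $\kappa/K$. Consequently, it lies in $[1/4,3/4]$ at no fewer than

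$$
\frac K{2\kappa}-1\ge\frac K{4\kappa}
$$

grid points. At each such point, every function has output probability at most $3/4$, so $1-p\ge1/4$.

These points are among the $2K$ phases belonging to $U_0$ and $U_1$. By (4), the sum of $1-p$ over those phases is at most $2K(1-q)$. Therefore $K/(16\kappa)\le2K(1-q)$, contradicting our supposition. ∎

### 5.3 Choice of Parameters

*Proof of Theorem 2.* Lemma 5 gives the dimension bounds. First suppose the seed takes finitely many values. For $Q=\infty$, the size condition in Proposition 8 is automatic.

For part (1), take

$$
W=N,\qquad\lambda=\min\{1,4\alpha\},\qquad\gamma=1-2\alpha/\lambda>0.
$$

By Lemma 6(1), all the hard distributions are realizable. A function of error at most $\alpha$ is useful. Since $N^2=4^d/4$ and $\lambda\le4\alpha$, inequality (3) gives the result.

For part (2) with $\alpha\le1/4$, put $s=\lfloor1/(4\alpha)\rfloor\ge1/(8\alpha)$, and take $W=sN$, $\lambda=1$, and $\gamma=1/(2s)$. By Lemma 6(1), a function of excess error at most $\alpha$ has error at most

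$$
\frac12-\frac1{2s}+\frac1{4s}=\frac{1-\gamma}2.
$$

It is therefore useful, and (3) applies with $W\ge N/(8\alpha)$. For $\alpha>1/4$, part (2) follows from part (1) after decreasing $c$.

For a discrete seed and $0<\zeta<q$, keep a finite set of seed values with total probability at least $1-\zeta$. Map all other values to one of them. The resulting learner has agreement at least $q-\zeta$. Apply the bounds just proved and let $\zeta\to0$.

Finally, for fixed $d,\alpha,q,b$, any sufficiently large finite $Q$ satisfies the condition of Proposition 8 with $R=2^b$. This proves the assertion about finite classes. ∎

## 6. Majority Hierarchies and Isolated Sets

We now turn to Theorem 3. Fix $\mathcal H$ with $\operatorname{Ldim}(\mathcal H)\le d$, and put

$$
\varepsilon=\frac\alpha{d+1},\qquad M=\left\lceil2^{d+1}\varepsilon^{-d}\right\rceil.
$$

Note that $(d+1)\varepsilon<1/2$.

### 6.1 Coherent Families

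A finite family of at least $2^{d+1}$ functions is *coherent* if there is a function $g$ such that, at every instance, at most an $\varepsilon$-fraction of the family disagrees with $g$. This function is the pointwise majority, and we call it the *center*.

Let $\mathcal H_0=\mathcal H$, and let $\mathcal H_{k+1}$ consist of the centers of the coherent subfamilies of $\mathcal H_k$. Put $\overline{\mathcal H}=\bigcup_k\mathcal H_k$. All these classes are countable.

**Lemma 9 (Majority hierarchy).** *We have $\operatorname{Ldim}(\overline{\mathcal H})\le d$ and $\mathcal H_{d+1}=\varnothing$. Every set of $M$ members of $\overline{\mathcal H}$ contains a coherent family.*

*Proof.* On any set of at most $d+1$ instances, more than half of a coherent family agrees with its center. By induction on $k$, every member of $\mathcal H_k$ agrees on such a set with some member of $\mathcal H$. Thus a depth-$(d+1)$ tree shattered by $\overline{\mathcal H}$ would be shattered by $\mathcal H$. This proves the first assertion.

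Next, we claim that if $g\in\mathcal H_k$ and $T\subseteq\mathcal X$ satisfies $|T|+k\le d+1$, then

$$
\operatorname{Ldim}\{f\in\overline{\mathcal H}:f|_T=g|_T\}\ge k.
$$

For $k=0$, the class is nonempty. For $k\ge1$, take a coherent subfamily of $\mathcal H_{k-1}$ with center $g$. At least two of its members agree with $g$ on $T$, so one of these, say $f$, differs from $g$ at some instance $x$. Another member $f'$ agrees with $g$ on $T\cup\{x\}$. Apply the induction hypothesis to $f$ and $f'$ with the set $T\cup\{x\}$, and join the resulting trees below $x$. This proves the claim. Taking $T=\varnothing$ shows that $\mathcal H_{d+1}$ is empty.

Finally, start with any $M$ members of $\overline{\mathcal H}$. While some instance receives each label from more than an $\varepsilon$-fraction of the current family, keep a side of smaller Littlestone dimension. There are at most $d$ such steps. The remaining family has at least $\varepsilon^dM\ge2^{d+1}$ members and is coherent. ∎

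A nonempty set $G\subseteq\mathcal H_k$ is *isolated at level $k$* if some distribution $\mu$ on $\mathcal X$ satisfies

$$
\mu\{x:f(x)\ne g(x)\}>\varepsilon\qquad\text{for all }f\in G,\ g\in\mathcal H_{k+1}. \tag{6}
$$

**Lemma 10 (Size of isolated sets).** *Every isolated set has fewer than $M$ members.*

*Proof.* Otherwise it contains a coherent family, whose center belongs to $\mathcal H_{k+1}$. The average $\mu$-distance from a member of that family to the center is at most $\varepsilon$, contrary to (6). ∎

### 6.2 Disagreement Ladders

A *ladder of length $s$ at level $k$* consists of $f_1,\ldots,f_s\in\mathcal H_k$, $g_1,\ldots,g_s\in\mathcal H_{k+1}$, and instances $z_1,\ldots,z_s$ such that

$$
f_i(z_j)\ne g_i(z_j)\quad\Longleftrightarrow\quad i\le j.
$$

**Lemma 11 (Ladder length).** *Every ladder has length at most $t=2^{10d}$. For $\mathcal H=\mathcal W_d$, every ladder has length at most $t=2^{d-1}$.*

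*Proof.* The functions $f_i\oplus g_i$ restrict to distinct thresholds on $z_1,\ldots,z_s$. If $s\ge2^{10d}$, binary search shows that they shatter a tree of depth $10d$.

Take the exact experts for $\overline{\mathcal H}$ at horizon $10d$. Every branch of the tree is predicted by the exclusive-or of two experts. Each pair of experts follows only one branch, because its prediction at a node determines the next node. Hence $2^{10d}\le(10e)^{2d}$, which is false since $(10e)^2<1024$.

For $\mathcal W_d$, a coherent subfamily of $\mathcal H_0$ has at least $4N$ members. By Lemma 5, its center is the zero function. Thus $\mathcal H_1\subseteq\{0\}$ and $\mathcal H_2=\varnothing$. A nonempty ladder must be at level zero, with every $g_i=0$. Its functions $f_i$ are distinct and all positive at $z_s$, so $s\le N$. ∎

## 7. Certificates and Finite-Seed Selection

Fix a level $k$; all isolated sets in this section are at that level. With $t$ from Lemma 11, put

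$$
\ell=\lceil t/\varepsilon\rceil,\qquad B=(2M)^{\ell+1},\qquad\Gamma=(M2^{d\ell})^M.
$$

### 7.1 Chains and Their Closures

We recursively define *chains*, which are finite sequences $\tau$ of members of $\mathcal H_k$, together with finite witness sets $Z(\tau)\subseteq\mathcal X$. The empty sequence is a chain with empty witness set.

A function $f\in\mathcal H_k$ *extends* a chain $\tau=(f_1,\ldots,f_{j-1})$ if some member of $\mathcal H_{k+1}$ agrees with $f$ on $Z(\tau)$. In that case, $(f_1,\ldots,f_j)$ with $f_j=f$ is a chain, and we fix one such member $g_j$ as the *partner* of its last entry. Its witness set contains $Z(\tau)$ and the following new points. For every $I\subseteq[j]$ containing $j$, add one point of

$$
\bigcap_{i\in I}\{x:f_i(x)\ne g_i(x)\}, \tag{7}
$$

provided this intersection is nonempty. These choices are made once, independently of any data. A chain of length $j$ has at most $2^j-1$ witnesses.

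The *closure* $\operatorname{cl}(\tau)$ is the set of functions in $\mathcal H_k$ that do not extend $\tau$.

**Lemma 12 (Chains and closures).** *A chain whose entries lie in an isolated set has length at most $\ell$. A chain of length $j$ has closure of size at most $M2^{dj}$.*

*Proof.* Let $(f_1,\ldots,f_j)$ be a nonempty chain in an isolated set. Summing (6) over the pairs $(f_i,g_i)$ gives an instance at which more than $\varepsilon j$ of these pairs disagree. Let their indices be $i_1<\cdots<i_s$.

For each $m\le s$, the intersection (7) for $I=\{i_1,\ldots,i_m\}$ is nonempty. Let $z_m$ be its witness, added at step $i_m$. The pairs indexed by $i_1,\ldots,i_m$ disagree at $z_m$. Every later pair agrees there, by the definition of a partner. This is a ladder, so $\varepsilon j<s\le t$.

For the second assertion, suppose $M$ members of $\operatorname{cl}(\tau)$ have the same trace on $Z(\tau)$. They contain a coherent family. Its center lies in $\mathcal H_{k+1}$ and has that same trace, so these functions extend $\tau$, a contradiction. There are at most $(|Z(\tau)|+1)^d\le2^{dj}$ traces, which proves the bound. ∎

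### 7.2 Counting Certificates

A chain $\tau$ is *maximal in $G$* if its entries belong to $G$ and $G\subseteq\operatorname{cl}(\tau)$. For isolated $G$, Lemma 12 shows that every chain with entries in $G$ extends to a maximal one. Define

$$
\operatorname{Cert}(G)=\bigl\{(f,\tau,\omega):f\in G,\ \tau\text{ is maximal in }G,\ \omega\in\{0,1\}^{|\tau|}\bigr\},
$$

and put $\Phi(G)=|\operatorname{Cert}(G)|$. The string $\omega$ gives a chain of length $j$ multiplicity $2^j$.

**Lemma 13 (Certificate properties).** *The following hold for isolated sets.*

1. *$1\le\Phi(G)\le B$.*
2. *Each certificate belongs to $\operatorname{Cert}(G)$ for at most $\Gamma$ sets $G$.*
3. *If $G\subseteq G'$, then $|\operatorname{Cert}(G)\,\triangle\,\operatorname{Cert}(G')|\le3\bigl(\Phi(G')-\Phi(G)\bigr)$. In particular, $\Phi$ is nondecreasing.*

*Proof.* Regard $(\tau,\omega)$ as a word over $G\times\{0,1\}$. The words that occur form a nonempty prefix-free set and have length at most $\ell$. There are therefore at most $(2M)^\ell$ of them. Together with $|G|<M$, this gives (1).

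If $(f,\tau,\omega)\in\operatorname{Cert}(G)$, then $G$ is a nonempty subset of $\operatorname{cl}(\tau)$ with fewer than $M$ members. Lemma 12 gives (2).

For (3), call a certificate *lost* if it belongs only to $\operatorname{Cert}(G)$, and *gained* if it belongs only to $\operatorname{Cert}(G')$. Let $m_-$ and $m_+$ be their numbers. If $(f,\tau,\omega)$ is lost, then $\tau$ has a strictly longer extension $\tau'$ that is maximal in $G'$. The first new entry lies outside $G$, since $\tau$ is maximal in $G$. Extending $\omega$ in two different ways gives two gained certificates.

The lost certificate can be recovered from either of them, because $\tau$ is the longest prefix of $\tau'$ with entries in $G$. Hence $m_+\ge2m_-$, which is equivalent to $m_++m_-\le3(m_+-m_-)$. ∎

### 7.3 Finitely Many Orders Suffice

**Proposition 14 (Finite-seed selection).** *Let $0<\eta<1$, and let $R$ be an integer with $R\ge(1+2\log(B\Gamma))/(2\eta^2)$. There is a rule $\operatorname{sel}(G,r)\in G$, defined for isolated $G$ and $r\in[R]$, such that all isolated sets $G\subseteq G'$ satisfy*

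$$
\Pr_{r\sim[R]}\bigl[\operatorname{sel}(G,r)\ne\operatorname{sel}(G',r)\bigr]\le4\log\frac{\Phi(G')}{\Phi(G)}+2\eta. \tag{8}
$$

*Proof.* We find $R$ linear orders on the certificates. Writing $c_r(G)$ for the first member of $\operatorname{Cert}(G)$ in order $r$, we require

$$
\Pr_{r\sim[R]}\bigl[c_r(G)\notin\operatorname{Cert}(G')\bigr]\le\frac{|\operatorname{Cert}(G)\setminus\operatorname{Cert}(G')|}{\Phi(G)}+\eta \tag{9}
$$

for every ordered pair of isolated sets, whether or not they are nested.

Call two isolated sets *neighbors* if they share a certificate. By Lemma 13, every set has at most $B\Gamma$ neighbors, including itself. Inequality (9) is automatic for non-neighbors.

Generate the orders by independent uniform priorities. For a fixed pair of neighbors, Hoeffding's inequality shows that (9) fails with probability at most $e^{-2\eta^2R}$. This event depends only on the priorities of the members of $\operatorname{Cert}(G)$. It shares variables with the event for a neighboring pair $(G_1,G_1')$ only if $G_1$ is a neighbor of $G$. There are at most $(B\Gamma)^2$ such pairs.

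Our choice of $R$ gives $e\cdot e^{-2\eta^2R}(B\Gamma)^2\le1$. By the local lemma, any finite collection of the requirements (9) can be satisfied. There are countably many certificates and requirements. Choose orders satisfying the first $m$ requirements for each $m$, and pass to a subsequence along which every pairwise comparison stabilizes. The limiting orders satisfy all requirements, since each involves finitely many comparisons.

Let $\operatorname{sel}(G,r)$ be the first component of $c_r(G)$. If $c_r(G)\in\operatorname{Cert}(G')$ and $c_r(G')\in\operatorname{Cert}(G)$, the two certificates are equal. For $G\subseteq G'$, put $z=\Phi(G')/\Phi(G)\ge1$. Applying (9) in both directions and using Lemma 13(3) bounds the disagreement probability by $3(z-1)+2\eta$.

If $z\le4/3$, then $\log z\ge(z-1)/z$ gives $3(z-1)\le4\log z$. If $z>4/3$, then $4\log z>1$ and (8) is trivial. ∎

## 8. The Matching Upper Bound

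Set $\eta=\rho/12$. Let $R$ be the smallest power of two allowed by Proposition 14, and write $\operatorname{sel}_k$ and $\Phi_k$ for the objects constructed at level $k$. Let $P$ be the smallest power of two with

$$
P\ge\frac{48(d+1)(1+\log B)}\rho,
$$

and put $\xi=\varepsilon/(P+2)$ and $\theta_i=i\xi$.

### 8.1 The Learner

For a distribution $D$ and $\theta>0$, define

$$
G_k^D(\theta)=\{f\in\mathcal H_k:e_D(f)\le\theta+k\varepsilon\}.
$$

The set $G_0^D(\theta)$ is nonempty. Let $k_D(\theta)\le d$ be the largest $k$ for which $G_k^D(\theta)$ is nonempty, and denote that set by $G^D(\theta)$.

This set is isolated at level $k=k_D(\theta)$. Indeed, for $f\in G^D(\theta)$ and $g\in\mathcal H_{k+1}$, we have $e_D(g)>\theta+(k+1)\varepsilon\ge e_D(f)+\varepsilon$. Thus $f$ and $g$ disagree with probability greater than $\varepsilon$ under the marginal of $D$.

The shared seed is a uniform pair $(i,r)\in\{2,\ldots,P+1\}\times[R]$. Given a sample with empirical distribution $\widehat D$, the learner returns

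$$
\operatorname{sel}_{k_{\widehat D}(\theta_i)}\bigl(G^{\widehat D}(\theta_i),r\bigr).
$$

The preceding observation applies to $\widehat D$, so this rule is defined on every sample.

### 8.2 Accuracy, Replicability, and Resources

*Proof of Theorem 3.* Put $\delta=\min\{\beta,\rho/6\}$. By Lemma 9 and uniform convergence, a sample of size

$$
n=O\bigl((d+\log(1/\delta))/\xi^2\bigr) \tag{10}
$$

estimates every error in $\overline{\mathcal H}$ to within $\xi/2$, with probability at least $1-\delta$. Call such a sample *representative*. It satisfies $|e_{\widehat D}(f)-e_D(f)|\le\xi$ on $\overline{\mathcal H}$. Therefore, for every $k$ and every possible $i$,

$$
G_k^D(\theta_{i-1})\subseteq G_k^{\widehat D}(\theta_i)\subseteq G_k^D(\theta_{i+1}). \tag{11}
$$

**Accuracy.** On a representative sample, (11) bounds the excess error of the output by $\theta_{P+2}+d\varepsilon=\alpha$.

**Replicability.** Define

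$$
\Psi(\theta)=k_D(\theta)(1+\log B)+\log\Phi_{k_D(\theta)}\bigl(G^D(\theta)\bigr).
$$

The level $k_D(\theta)$ is nondecreasing in $\theta$. While the level is constant, $\Psi$ is nondecreasing by Lemma 13(3). When the level increases, $\Psi$ increases by at least one, by Lemma 13(1). Also, $0\le\Psi\le(d+1)(1+\log B)$.

For each seed, define the sample-independent reference output

$$
f^*_{i,r}=\operatorname{sel}_{k_D(\theta_{i-1})}\bigl(G^D(\theta_{i-1}),r\bigr).
$$

For a fixed representative sample and a fixed $i$, we claim that

$$
\Pr_r[\text{output}\ne f^*_{i,r}]\le4\bigl(\Psi(\theta_{i+1})-\Psi(\theta_{i-1})\bigr)+2\eta. \tag{12}
$$

If $k_D(\theta_{i-1})\ne k_D(\theta_{i+1})$, the right side exceeds one. Otherwise, (11) shows that the learner uses this common level and that its candidate set lies between $G^D(\theta_{i-1})$ and $G^D(\theta_{i+1})$. Then (12) follows from (8) and the monotonicity of $\Phi_k$.

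Averaging (12) over $i$ telescopes. A single run therefore differs from $f^*_{i,r}$ with probability at most

$$
\delta+\frac{8(d+1)(1+\log B)}P+2\eta\le\frac\rho2.
$$

Two runs with the same seed consequently agree with probability at least $1-\rho$.

**Sample size and seed length.** Put $\Lambda=\log(2d/\alpha)$. Then $\log M=O(d\Lambda)$ and $\ell=O(td/\alpha)$, so

$$
\log B=O\!\left(\frac{td^2\Lambda}\alpha\right),\qquad P=O\!\left(\frac{td^3\Lambda}{\alpha\rho}\right),\qquad\frac1\xi=O\!\left(\frac{td^4\Lambda}{\alpha^2\rho}\right).
$$

Substitution in (10) gives $n=O((td/\alpha)^2n_0)$, for either value of $t$ in Lemma 11. Since $\log\Gamma=O(M(\log M+d\ell))$ and $t\le2^{10d}$, the seed has

$$
\log_2P+\log_2R=O\bigl(d\Lambda+\log(1/\rho)\bigr)
$$

bits.

**Unrestricted seeds.** Let $r$ instead assign independent uniform priorities to the countably many members of $\overline{\mathcal H}$, and select the first member of $G$. For $G\subseteq G'$, the selections differ with probability $1-|G|/|G'|\le\log(|G'|/|G|)$. Thus (8) holds with $\Phi(G)=|G|$, and Lemma 10 allows us to take $B=M$. The same analysis gives $1/\xi=O(d^3\Lambda/(\alpha\rho))$, and hence $n=O(n_0)$. ∎
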